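# When do the modes determine a linear system with low-rank switching?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transfer functions of the modes of a linear switched system (LSS) do not in general determine its response to switching. We show that they often do if the switching has low rank. We consider LSS of order $n$ with minimal modes in which only the state matrix switches, and we ask for uniqueness among LSS of the same order and no larger switching rank. For two modes with $m$ inputs, $p$ outputs and switching rank $\beta$, all less than $n$, we settle the generic case for every $(n,m,p,\beta)$. A generic LSS is determined by its modes if $2\beta\le m+p$, except for $\beta=m=p$, where exactly $\binom{2n-2m}{n-m}$ complex systems share the modes. It is not determined if $2\beta>m+p$ and $n$ is large. Uniqueness follows from a checkable condition on the envelope system of Schulze and Unger. Under this condition the LSS can be reconstructed by linear algebra. If it is also stable under arbitrary switching, then within the same class small errors in the modes cause at most proportional errors for all switching signals. Finally, a generic single-input single-output system with $\rho\ge2$ independent rank-one switches is determined up to transposition by $\rho+2$ of its $2^\rho$ modes, whereas $\rho$ modes do not suffice.

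**Keywords:** switched system, low-rank switching, envelope system, identifiability, Kronecker canonical form

**AMS(MOS) subject classification:** 93C30, 93B30, 93B20, 15A22

## 1 Introduction

A circuit with a switch, or a building with a door, is easiest to measure and to model while the switch stays in one position. This yields one transfer function per position. The model that is eventually needed, however, must also describe the transients that follow a switch.

We consider linear switched systems (LSS)

$$\Sigma:\qquad \dot x(t)=A_{\sigma(t)}x(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0, \tag{1}$$

with $A_i\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$ and a piecewise constant switching signal $\sigma:[0,\infty)\to\{1,\dots,\ell\}$. The *modes* $(A_i,B,C)$ have the transfer functions $H_i(s)=C(sI-A_i)^{-1}B$. The *switching ranks* are $\beta_i=\operatorname{rank}(A_1-A_i)$ for $i\ge2$.

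Schulze and Unger [11] exploit small switching ranks for model reduction. They write (1) as a non-switched *envelope system* under a switched feedback and reduce the envelope. They also show that a reduced model may reproduce every $H_i$ exactly and still fail under switching [11, Example 2.1]. Taken together, these two observations raise a question: *if the switching is known to have low rank, do the $H_i$ determine the switched system?*

Without a structural assumption the answer is negative. Each $H_i$ fixes its mode only up to a change of coordinates, and Zhang and Ljung [14] show that the modes carry no information about how these coordinates are related. The relation is therefore estimated from experiments that contain switches [13, 14]. Realization theory [10] and the Loewner framework for LSS [6] likewise use responses to switching. For discrete-time systems with equal modes, Alkhoury, Petreczky and Mercère [1] bound the output difference in terms of the speed of switching and the mismatch of the coordinates. We are not aware of earlier work that derives uniqueness from a rank bound alone. Some condition is needed even for rank one.

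**Example 1.1.** Let

$$A_1=\begin{bmatrix}-1&0\\0&-2\end{bmatrix},\qquad A_2=\begin{bmatrix}-1&2\\0&-2\end{bmatrix},\qquad B=C^T=\begin{bmatrix}1\\1\end{bmatrix}.$$

Both modes are minimal. Replacing $A_2$ by $A_2^T$ changes neither $H_2$ nor the switching rank. Now apply an impulse, stay in mode 2 for time $\tau$, and then stay in mode 1 for time $t$. The two outputs differ by $2(e^{-\tau}-e^{-2\tau})(e^{-t}-e^{-2t})$. ○

This example turns out to lie exactly on the boundary between uniqueness and non-uniqueness. Our contributions are as follows.

1. We give a condition on two zero pencils of the envelope system under which minimal modes determine the LSS, among all LSS of the same order and no larger switching rank (Theorem 3.3).
2. Under this condition the LSS can be reconstructed in polynomially many arithmetic operations (Theorem 3.4). If it is stable under arbitrary switching, a local error bound holds within the same class for all switching signals (Theorem 3.5).
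3. For generic two-mode systems and all $m,p,\beta<n$, we determine whether one, finitely many or infinitely many systems share the modes (Theorem 4.1). The answer can differ from what a parameter count predicts.
4. For a generic system with one input, one output and $\rho\ge2$ independent rank-one switches, $\rho+2$ modes determine the LSS up to transposition. This number is optimal up to one (Theorem 5.1).

Several tools are classical. The correspondence between factorizations of a rational matrix and subspaces of its state space is due to Bart, Gohberg, Kaashoek and Van Dooren [2, 12], and the binomial coefficient in Theorem 4.1 is the familiar count of invariant subspaces. Our uniqueness results extend into the range $\beta>\min(m,p)$, where the relevant factorization has an inner dimension larger than the rank of the product. To reach this range we borrow the sum-and-intersection argument behind the Harder–Narasimhan filtration [7].

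### Notation

We write $R_i(s)=(sI-A_i)^{-1}$. Two LSS are *similar* if a single change of state coordinates transforms one into the other. A property is *generic* if it holds outside a proper algebraic subset of the parameter space. All exceptional sets below are semialgebraic, so it suffices to show that they have measure zero.

By Kronecker's theorem [5], every pencil $sP_0-P_1$ is equivalent over $\mathbb C$ to a direct sum of the following blocks, unique up to order.

- A *tall* block with $k\ge0$ columns is the map $\varphi(\xi)\mapsto(s-\xi)\varphi(\xi)$ from polynomials of degree $<k$ to polynomials of degree $\le k$. It has $k+1$ rows and the left null vector $(1,s,\dots,s^k)$.
- A *wide* block with $k\ge1$ columns is the transpose of a tall block. It has $k-1$ rows, and its kernel is spanned by $(1,s,\dots,s^{k-1})^T$.
- A *Jordan* block is square, and at least one of its two coefficients is invertible.

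Ranks do not change under complexification, so we use this form for real pencils as well.

## 2 Problem setting and motivation

The following assumption is in force throughout.

**Assumption 2.1.** All modes are minimal, $\operatorname{rank}B=m$, $\operatorname{rank}C=p$, and $1\le m,p,\beta_i<n$.

**Definition 2.2.** A *twin* of $\Sigma$ is an LSS of the form (1) and of order $n$ that has the transfer functions $H_1,\dots,H_\ell$ and switching ranks at most $\beta_2,\dots,\beta_\ell$. Twins are counted up to similarity, and $\Sigma$ itself is one of them. *Complex twins* may have complex matrices. We say that $\Sigma$ is *determined by its modes* if it is its only twin.

Since the first mode is minimal, every twin has exactly one representative whose first mode is $(A_1,B,C)$. Its other state matrices can be chosen independently of each other. Hence $\Sigma$ is determined by its modes if and only if each two-mode system $(A_1,A_i,B,C)$ is. Until Section 5 we therefore take $\ell=2$ and write

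$$\Delta=A_1-A_2=ST^T,\qquad S,T\in\mathbb R^{n\times\beta},\qquad \beta=\operatorname{rank}\Delta .$$

The envelope system [11, Definition 3.1], without its zero columns and rows, is $\Sigma_E=(A_1,[B\ \ S],[C^T\ \ T]^T)$.

**Lemma 2.3.** *The twins of $\Sigma$ are the systems $(A_1,KA_2K^{-1},B,C)$, where $K$ is invertible and*

$$KB=B,\qquad CK=C,\qquad \operatorname{rank}(A_1K-KA_2)\le\beta. \tag{2}$$

*Different matrices $K$ give different input-output maps.*

*Proof.* Minimal realizations of $H_2$ are related by a unique similarity, which gives the first claim. The experiment of Example 1.1 produces the output $Ce^{A_1t}Ke^{A_2\tau}B$. This function determines $K$, because $(A_1,C)$ is observable and $(A_2,B)$ is controllable. ∎

To see which information the modes lack, put $F(s)=CR_1(s)S$ and $G(s)=T^TR_2(s)B$. The identity $(z-s)I=(zI-A_2)-(sI-A_1)-\Delta$ gives

$$(z-s)\,CR_1(s)R_2(z)B=H_1(s)-H_2(z)-F(s)G(z). \tag{3}$$

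In particular,

$$H_1-H_2=FG. \tag{4}$$

The response to one switch thus involves $F(s)G(z)$ for all $s$ and $z$, while the modes reveal it only for $s=z$.

**Remark 2.4.** The order cannot be left free in Definition 2.2. Let $H_E$ be the transfer function of $\Sigma_E$ and let $\theta(s)=(s+1)/(s+2)$. Any realization of $\operatorname{diag}(I,\theta I)\,H_E\operatorname{diag}(I,\theta^{-1}I)$ is the envelope of an LSS with switching rank at most $\beta$. In this LSS, $F$ and $G$ become $F/\theta$ and $\theta G$. By (4) it has the same $H_1$ and $H_2$, and by (3) it responds differently to a switch. ◇

For fixed order, the scalar case can be solved by hand. Let $m=p=\beta=1$, let $\chi(s)=\det(sI-A_1)$, and define

$$\psi=\chi H_1,\qquad f=\chi\,CR_1S,\qquad g=\chi\,T^TR_1B,\qquad h=\chi\,T^TR_1S .$$

By minimality, $\psi$ and $\chi$ are coprime, and the maps $S\mapsto f$ and $T\mapsto g$ are isomorphisms onto the polynomials of degree $<n$. We have $\det(sI-A_2)=\chi+h$ and $G=g/(\chi+h)$. Hence (4) yields

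$$H_1-H_2=\frac{fg}{\chi(\chi+h)},\qquad\qquad \psi h\equiv fg\pmod\chi , \tag{5}$$

where the congruence follows by clearing denominators. These formulas hold for all vectors $S$ and $T$.

**Proposition 2.5.** *Let $m=p=\beta=1$. The real (complex) twins of $\Sigma$ correspond bijectively to the real (complex) factorizations $fg=f'g'$ with $\deg f',\deg g'<n$, taken up to scalar factors.*

*Proof.* Consider $A_2'=A_1-S'T'^T$ with its polynomials $f',g',h'$. If $H_2'=H_2$, then $h'=h$, because $H_2$ has degree $n$. By (5) we get $f'g'=fg$. Conversely, if $f'g'=fg$, then the congruence in (5) gives $h'=h$, and hence $H_2'=H_2$. ∎

The ambiguity therefore consists in moving zeros between $F$ and $G$. We now describe a situation in which nothing can be moved.

## 3 Zero pencils of the envelope system and uniqueness

Choose $U_S,U_T\in\mathbb R^{(n-\beta)\times n}$ with kernels $\operatorname{im}S$ and $\operatorname{im}T$. Let the columns of $N_C$ and $N_B$ be bases of $\ker C$ and $\ker B^T$. The zero pencils [9] of the two off-diagonal channels of $\Sigma_E$ are

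$$P(s)=sP_0-P_1=U_S(sI-A_1)N_C,\qquad Q(s)=sQ_0-Q_1=U_T(sI-A_1^T)N_B .$$

Their sizes are $(n-\beta)\times(n-p)$ and $(n-\beta)\times(n-m)$. They do not change if $A_1$ is replaced by $A_2$. Passing to the transposed system $(A_1^T,A_2^T,C^T,B^T)$ interchanges them.

**Definition 3.1.** We say that $P$ *dominates* $Q$ if all blocks of $P$ are tall and every wide block of $Q$ has more columns than every block of $P$. The LSS is *separated* if $P$ dominates $Q$ or $Q$ dominates $P$.

The *excess* of a subspace $\mathcal X$ under the pencil $P$ is

$$e_P(\mathcal X)=\dim(P_0\mathcal X+P_1\mathcal X)-\dim\mathcal X .$$

We also need the linearization of (2) at $K=I$. The tangent space at $\Delta$ of the manifold of matrices of rank $\beta$ is $\{E:U_SEU_T^T=0\}$, so the linearization is

$$XB=0,\qquad CX=0,\qquad U_S(A_1X-XA_2)U_T^T=0. \tag{6}$$

With $X=N_C\Xi N_B^T$ it becomes

$$P_1\Xi Q_0^T-P_0\Xi Q_1^T=0. \tag{7}$$

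**Lemma 3.2.** *Let $\Sigma$ be separated. If $\mathcal X\subseteq\mathbb R^{n-p}$ and $\mathcal Y\subseteq\mathbb R^{n-m}$ have the same dimension $k\ge1$, then $e_P(\mathcal X)+e_Q(\mathcal Y)>0$. Moreover, $X=0$ is the only solution of (6).*

*Proof.* We may assume that $P$ dominates $Q$. Let $\eta\ge1$ be the largest number of columns of a block of $P$. The first claim follows from the inequalities

$$e_P(\mathcal X)\ge\frac{\dim\mathcal X}{\eta},\qquad e_Q(\mathcal Y)\ge-\frac{\dim\mathcal Y}{\eta+1}, \tag{8}$$

which we prove for all subspaces.

For a direct sum of two pencils, let $\mathcal X_1$ be the intersection of $\mathcal X$ with the first summand and $\mathcal X_2$ its projection onto the second. Their dimensions add up to $\dim\mathcal X$. The image of $\mathcal X$ contains the image of $\mathcal X_1$ and projects onto the image of $\mathcal X_2$. So the excess of $\mathcal X$ is at least the sum of the two excesses, and it suffices to check (8) for single blocks.

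In a tall block, every nonzero subspace has excess at least $1$, as one sees by multiplying an element of maximal degree by $\xi$. In a Jordan block the excess is nonnegative. In a wide block with $\kappa$ columns, a proper subspace misses the kernel vector $(1,s,\dots,s^{\kappa-1})^T$ for some $s$, so its excess is nonnegative. The whole space has excess $-1$ and dimension $\kappa\ge\eta+1$. This proves (8).

Now suppose that (7) has a solution of rank $k\ge1$, and write it as $\Xi=\Xi_1\Xi_2^T$ with $k$ columns in each factor. Then

$$[P_1\Xi_1\ \ {-P_0\Xi_1}]\,[Q_0\Xi_2\ \ Q_1\Xi_2]^T=0 .$$

The inner dimension is $2k$, so the ranks of the two factors add up to at most $2k$. But they add up to $2k+e_P(\operatorname{im}\Xi_1)+e_Q(\operatorname{im}\Xi_2)>2k$, a contradiction. ∎

To treat (2) globally, we replace $K$ by its graph. Put

$$\mathbf A=\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}B\\B\end{bmatrix},\qquad \mathbf C=[C\ \ {-C}].$$

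A subspace $\mathcal K\subseteq\mathbb R^{2n}$ is *admissible* if $\operatorname{im}\mathbf B\subseteq\mathcal K\subseteq\ker\mathbf C$. Its *defect* is

$$\delta(\mathcal K)=\dim(\mathcal K+\mathbf A\mathcal K)-\dim\mathcal K .$$

The graph $\{(Kx,x)\}$ is admissible if and only if $KB=B$ and $CK=C$, and its defect is $\operatorname{rank}(A_1K-KA_2)$. The system $\Sigma$ itself corresponds to the diagonal $\mathcal D=\{(x,x)\}$, which has defect $\beta$.

**Theorem 3.3.** *Let $\Sigma$ be separated. Then every admissible subspace $\mathcal K\ne\mathcal D$ of dimension $n$ has defect greater than $\beta$. In particular, $\Sigma$ is determined by its modes.*

*Proof.* The map $\Gamma(\mathcal K)=\mathcal K+\mathbf A\mathcal K$ satisfies $\Gamma(\mathcal K+\mathcal D)=\Gamma(\mathcal K)+\Gamma(\mathcal D)$ and $\Gamma(\mathcal K\cap\mathcal D)\subseteq\Gamma(\mathcal K)\cap\Gamma(\mathcal D)$. Hence

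$$\delta(\mathcal K)+\beta\ge\delta(\mathcal K+\mathcal D)+\delta(\mathcal K\cap\mathcal D). \tag{9}$$

Let $k=\dim(\mathcal K+\mathcal D)-n=n-\dim(\mathcal K\cap\mathcal D)\ge1$.

Since $\mathcal K+\mathcal D\subseteq\ker\mathbf C$, there is a $k$-dimensional subspace $\mathcal X$ with

$$\mathcal K+\mathcal D=\{(x_1,x_2):x_1-x_2\in N_C\mathcal X\}.$$

The map $(x_1,x_2)\mapsto x_1-x_2$ has kernel $\mathcal D$ and sends $\Gamma(\mathcal K+\mathcal D)$ onto $N_C\mathcal X+A_1N_C\mathcal X+\operatorname{im}S$. Applying $U_S$ gives

$$\delta(\mathcal K+\mathcal D)=\beta+e_P(\mathcal X).$$

The defect of a subspace with orthogonal projector $\Pi$ is $\operatorname{rank}\big((I-\Pi)\mathbf A\Pi\big)$. It therefore equals the defect of the orthogonal complement with respect to $\mathbf A^T$. Since $\mathcal K\cap\mathcal D\supseteq\operatorname{im}\mathbf B$, there is a $k$-dimensional subspace $\mathcal Y$ with

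$$(\mathcal K\cap\mathcal D)^\perp=\{(y_1,y_2):y_1+y_2\in N_B\mathcal Y\}.$$

The same computation with the map $(y_1,y_2)\mapsto y_1+y_2$ gives

$$\delta(\mathcal K\cap\mathcal D)=\beta+e_Q(\mathcal Y).$$

By (9) and Lemma 3.2, $\delta(\mathcal K)\ge\beta+e_P(\mathcal X)+e_Q(\mathcal Y)>\beta$. The last claim follows from Lemma 2.3. ∎

Thus the correct coordinates are the unique solution of a rank minimization problem. This problem can be solved without any nonlinear optimization.

**Theorem 3.4.** *Let $\Sigma$ be separated. Given minimal realizations of $H_1$ and $H_2$ in unrelated coordinates, one can compute $\Sigma$ up to similarity in a number of arithmetic operations that is polynomial in $n$. The rank $\beta$ need not be known.*

*Proof.* We work in the coordinates of the first realization, so the data are $(A_1,B,C)$ and a minimal realization $(\hat A,\hat B,\hat C)$ of $H_2$. For $d=0,\dots,n$, consider the polynomial row vectors $w$ and $q$ with $\deg w\le d$, $\deg q\le d+1$ and

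$$w(s)(sI-A_1)=q(s)C,\qquad q(s)\big(H_1(s)-H_2(s)\big)=0. \tag{10}$$

These are linear conditions on the coefficients. Let the rows of $W_d$ span the coefficients of all such $w$, and solve the linear system

$$K\hat B=B,\qquad CK=\hat C,\qquad W_d(A_1K-K\hat A)=0. \tag{11}$$

If the solution is unique and invertible, record the candidate $(A_1,K\hat AK^{-1},B,C)$. Repeat the procedure for the transposed data and transpose the resulting candidates back. Return a candidate of least switching rank.

All candidates have the modes $H_1,H_2$. By Theorem 3.3 it suffices to show that $\Sigma$ is among them. We may assume that $P$ dominates $Q$, and we take $d=\eta$ as in Lemma 3.2. We claim that $W_\eta$ and $U_S$ have the same row space.

Let $w$ satisfy (10). By (4), $wST^TR_2B=0$. Polynomial division gives $wST^TR_2=v+cR_2$, with a polynomial row $v$ of degree $<\eta$ and a constant row $c$. Separating the polynomial and strictly proper parts gives $vB=0$ and $cR_2B=0$, so $c=0$ by controllability. Thus

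$$wST^T=v(sI-A_2),\qquad v^T=N_B\zeta ,$$

for a polynomial vector $\zeta$ of degree $<\eta$. Multiplication by $U_T^T$ shows that $Q(s)\zeta(s)=0$. Every wide block of $Q$ has more than $\eta$ columns, so nonzero polynomial null vectors of $Q$ have degree at least $\eta$. Hence $\zeta=0$ and $wS=0$.

Conversely, the blocks of $P$ provide left null vectors $a(s)$ of degree at most $\eta$ whose coefficients span all row vectors of length $n-\beta$. For $w=aU_S$ we have $w(sI-A_1)N_C=0$ and $wS=0$, so $w$ satisfies (10) for some $q$. This proves the claim.

After an invertible substitution for $K$ we may assume $(\hat A,\hat B,\hat C)=(A_2,B,C)$. Then $K=I$ solves (11). Any other solution has the form $I+N_CY$ with $P_1Y=P_0YA_2$. This implies $e_P(\operatorname{im}Y)\le0$, so $Y=0$ by (8). ∎

Theorem 3.3 also covers subspaces that are not graphs. This lets us use compactness to obtain an error bound. No closeness of the matrices of the two systems is assumed.

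**Theorem 3.5.** *Let $\Sigma$ be separated and exponentially stable, uniformly in $\sigma$. Then there are constants $c,\varepsilon_0>0$, depending on $\Sigma$, with the following property. Let $\widetilde\Sigma$ be an LSS of the form (1), of order at most $n$ and switching rank at most $\beta$, with*

$$\varepsilon:=\max_i\|H_i-\widetilde H_i\|_{\mathcal H_\infty}\le\varepsilon_0 .$$

*Then $\|y-\widetilde y\|_{\mathcal L_2}\le c\,\varepsilon\,\|u\|_{\mathcal L_2}$ for all inputs and all switching signals.*

*Proof.* By Cauchy's estimate, the Taylor coefficients of $H_i$ and $\widetilde H_i$ at $s=1$ differ by at most $\varepsilon$. The Hankel matrix of the coefficients of $H_i$ has a nonsingular $n\times n$ submatrix, which stays nonsingular for small $\varepsilon$. So $\widetilde\Sigma$ has order $n$ and minimal modes. With this submatrix fixed, the Ho–Kalman construction [8] gives a realization that depends rationally on finitely many coefficients. Hence $\widetilde H_i$ has a minimal realization

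$$(\widetilde A_i,\widetilde B_i,\widetilde C_i)=(A_i,B,C)+O(\varepsilon).$$

As in Lemma 2.3, $\widetilde\Sigma$ is similar to $(\widetilde A_1,K\widetilde A_2K^{-1},\widetilde B_1,\widetilde C_1)$, where

$$K\widetilde B_2=\widetilde B_1,\qquad \widetilde C_1K=\widetilde C_2,\qquad \operatorname{rank}(\widetilde A_1K-K\widetilde A_2)\le\beta. \tag{12}$$

We claim that $K=I+O(\varepsilon)$. Otherwise there is a sequence of such systems with $\varepsilon\to0$, $t:=\|K-I\|>0$ and $\varepsilon/t\to0$. Along a subsequence the graphs of $K$ converge in the Grassmannian. By (12) and the lower semicontinuity of rank, the limit is admissible and has defect at most $\beta$. By Theorem 3.3 it is $\mathcal D$, so $t\to0$.

Along a further subsequence, $(K-I)/t$ converges to a matrix $X$ of norm one. From (12) we get $XB=0$ and $CX=0$, and the matrices

$$\widetilde A_1K-K\widetilde A_2=\Delta+t(A_1X-XA_2)+o(t)$$

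eventually have rank exactly $\beta$. So $X$ solves (6), which contradicts Lemma 3.2.

In suitable coordinates, all matrices of $\widetilde\Sigma$ are therefore within $O(\varepsilon)$ of those of $\Sigma$. By Gronwall's inequality, $\widetilde\Sigma$ is uniformly exponentially stable for small $\varepsilon$, and so $\|\widetilde x\|_{\mathcal L_2}=O(\|u\|_{\mathcal L_2})$. The error $e=x-\widetilde x$ satisfies $\dot e=A_\sigma e+O(\varepsilon)\widetilde x+O(\varepsilon)u$. Young's convolution inequality now gives the bound. ∎

## 4 Generic systems

We now take the entries of $A_1,S,T,B,C$ as parameters. By transposition it is enough to consider $m\le p$.

**Theorem 4.1.** *Let $1\le m\le p<n$ and $1\le\beta<n$. A generic two-mode LSS has the following properties.*

*(a) If $\beta=m=p$, it has exactly $\binom{2n-2m}{n-m}$ complex twins, at least two of which are real.*

*(b) If there is a positive integer $\nu$ with*

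$$\nu(p-\beta)<n-\beta<\nu(\beta-m), \tag{13}$$

*it has infinitely many real twins.*

*(c) In all other cases it is separated, and hence determined by its modes.*

*Proof.* We use the generic Kronecker structure [4]. A generic $a\times b$ pencil consists of $a-b$ tall blocks if $a>b$, and of $b-a$ wide blocks if $a<b$. In both cases the numbers of columns of the blocks differ by at most one. If $a=b$, it has only Jordan blocks.

This applies to $P$. Indeed, $P_0=U_SN_C$ has maximal rank for generic $S$ and $C$, all matrices of this size and rank are equivalent, and the linear map $A_1\mapsto P_1$ is onto. The same holds for $Q$. Consequently, if $\beta<p$, all blocks of $P$ are tall, and the largest has

$$\eta=\Big\lceil\frac{n-p}{p-\beta}\Big\rceil=\Big\lceil\frac{n-\beta}{p-\beta}\Big\rceil-1$$

columns. If $\beta\le m$, then $Q$ has no wide blocks. If $\beta>m$, all blocks of $Q$ are wide, and the smallest has

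$$\kappa=\Big\lfloor\frac{n-m}{\beta-m}\Big\rfloor=\Big\lfloor\frac{n-\beta}{\beta-m}\Big\rfloor+1$$

columns. For $m<\beta<p$, condition (13) says exactly that $\kappa\le\nu\le\eta$.

*Part (c).* If $\beta\ge p$, then either $\beta=m=p$ or (13) holds for large $\nu$. So in case (c) we have $\beta<p$, and either $\beta\le m$ or $\eta<\kappa$. In both cases $P$ dominates $Q$.

*Part (b).* Here $\beta>m$. Equation (7) splits into one equation for each pair of diagonal blocks of $P$ and $Q$. An $a\times k$ block of $P$ and the smallest block of $Q$ give $a(\kappa-1)$ equations for $k\kappa$ unknowns. If $\beta<p$, take the largest tall block, for which $a=k+1$ and $k=\eta\ge\kappa$. If $\beta\ge p$, take all of $P$, for which $a\le k$. In both cases there are more unknowns than equations, so (6) has a real solution $X\neq0$.

Let $\mathcal M$ be the manifold of all $(A_1,A_2,B,C)$ with switching rank $\beta$. Let $\Phi$ map a point of $\mathcal M$ to the first $2n$ Markov parameters of both modes, which determine $H_1$ and $H_2$. At a generic point, the derivative of $\Phi$ has locally constant rank. The fibre of $\Phi$ is then locally a manifold whose tangent space is the kernel of the derivative.

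This kernel contains the tangent space of the similarity orbit, which has dimension $n^2$. It also contains the vector $(0,XA_2-A_2X,0,0)$. Indeed, this vector is tangent to $\mathcal M$ by (6) and $U_SA_2=U_SA_1$, and conjugating $A_2$ by $I+tX$ preserves $H_2$.

By controllability, a matrix that commutes with $A_i$ and annihilates $B$ is zero. For $i=2$ this shows that our vector is nonzero. For $i=1$ it shows that the vector is not tangent to the orbit. So the fibre has dimension greater than $n^2$ and contains infinitely many orbits.

*Part (a).* We work over $\mathbb C$. We have $\mathbf{CB}=0$, and generically $\mathbf{CAB}=C\Delta B$ is invertible. The matrix

$$N=\mathbf A-\mathbf{AB}(\mathbf{CAB})^{-1}\mathbf{CA}$$

satisfies $\mathbf CN=0$ and $N\mathbf B=0$. It therefore induces a map $\bar N$ on $\ker\mathbf C/\operatorname{im}\mathbf B$, a space of dimension $2n-2m$. For admissible $\mathcal K$ we have

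$$\mathcal K+\mathbf A\mathcal K=(\mathcal K+N\mathcal K)\oplus\operatorname{im}\mathbf{AB}.$$

So the admissible subspaces of dimension $n$ and defect at most $m$ correspond to the $\bar N$-invariant subspaces of dimension $n-m$.

The count follows if $\bar N$ has simple eigenvalues and all these admissible subspaces are graphs of invertible matrices. The latter means that they meet $\mathbb C^n\times0$ and $0\times\mathbb C^n$ trivially. Both conditions are Zariski open, the second because the Grassmannian is a projective variety. It thus suffices to give one example.

For $m=1$, choose a minimal first mode, and choose $f$ and $g$ such that $fg$ has $2n-2$ distinct zeros, none of them a zero of $\chi$. Scale $f$ down until the second mode is minimal and $\chi+h$ has no zero in common with $fg$ either. For a zero $\lambda$ of $fg$, the vector $v=(\lambda I-\mathbf A)^{-1}\mathbf B$ satisfies $\mathbf Cv=0$ by (5), and hence $\mathbf{CA}v=0$. Therefore $v\notin\operatorname{im}\mathbf B$ and $Nv=\lambda v-\mathbf B$. So $\bar N$ has $2n-2$ distinct eigenvalues, and there are $\binom{2n-2}{n-1}$ subspaces to consider. Proposition 2.5 provides the same number of twins, so each subspace is the graph of an invertible matrix.

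For $m>1$, take the direct sum of such an example of order $n-m+1$ and $m-1$ first-order systems, each with $A_1\ne A_2$ and its own input and output. The added summands contribute nothing to $\ker\mathbf C/\operatorname{im}\mathbf B$, so both conditions persist.

Finally, for a real system the eigenvalues of $\bar N$ that belong to $\mathcal D$ form a set closed under conjugation. The remaining eigenvalues do so as well, and they define a second real twin. ∎

**Corollary 4.2.** *Let $m,p,\beta<n$. If $2\beta\le m+p$, a generic two-mode LSS is determined by its modes unless $\beta=m=p$. If $2\beta>m+p$, it has infinitely many twins for all sufficiently large $n$.*

*Proof.* Let $m\le p$. Condition (13) requires $p-\beta<\beta-m$. If this inequality holds, the positive real solutions $\nu$ of (13) form an interval that is unbounded or whose length tends to infinity with $n$. ∎

## 5 Several switches with one input and one output

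Consider now $\rho$ independent switches of rank one. The $2^\rho$ modes are

$$A_J=A-\sum_{j\in J}S_jT_j^T,\qquad J\subseteq\{1,\dots,\rho\},\qquad S_j,T_j\in\mathbb R^n. \tag{14}$$

If $2\le\max(m,p)<n$, Corollary 4.2 shows that the $\rho+1$ modes with $|J|\le1$ generically determine every matrix $S_jT_j^T$ in common coordinates. They therefore determine the other modes and all switching transients.

For $m=p=1$, the transposed system shares all $2^\rho$ transfer functions, so uniqueness up to transposition is the best one can hope for. Hidden ports with switched loads are also identified in microwave measurement, one frequency at a time; see, for example, [3]. At a single frequency, however, the envelope has $\rho^2+\rho+1$ unknown entries after scaling its ports, and each mode supplies one number. Knowing the order reduces the number of modes required to $\rho+2$.

For a collection $\mathcal J$ of modes, a *$\mathcal J$-twin* is a system of the form (14) and of order $n$ with the same transfer function for each $J\in\mathcal J$. Again we count up to similarity.

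**Theorem 5.1.** *Let $m=p=1$ and $n,\rho\ge2$. A generic system (14) has the following properties.*

*(a) If $|\mathcal J|\le\rho$, it has infinitely many real $\mathcal J$-twins.*

*(b) If $\mathcal J=\{\emptyset,\{1\},\dots,\{\rho\}\}$, it has exactly $\binom{2n-2}{n-1}^\rho$ complex $\mathcal J$-twins.*

*(c) If the mode $\{1,\dots,\rho\}$ is added to the collection in (b), the only $\mathcal J$-twins are the system and its transpose.*

*Proof.* (a) The systems form a manifold of dimension $n^2+2n+\rho(2n-1)$. Each mode is described by $2n$ Markov parameters, and the first one, $CB$, is common to all modes. So $\rho$ modes supply at most $1+\rho(2n-1)$ numbers. A generic fibre thus has dimension at least $n^2+2n-1$, which exceeds the dimension of a similarity orbit.

(b) Let $f_j,g_j$ be the polynomials of Section 2 for the $j$th switch. Generically all modes are minimal and each $f_jg_j$ has $2n-2$ distinct zeros. Apply Proposition 2.5 to each $j$.

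(c) We use as complex parameters a minimal triple $(A,B,C)$, scalars $t_j$, and points $z_{j,1},\dots,z_{j,2n-2}$ for each $j$. A *type* is a tuple $I=(I_1,\dots,I_\rho)$ of subsets of $\{1,\dots,2n-2\}$ with $n-1$ elements each. Put

$$f_j^I=\prod_{i\in I_j}(s-z_{j,i}),\qquad g_j^I=\prod_{i\notin I_j}(s-z_{j,i}),$$

and let $\Sigma^I$ be the system whose $j$th switch has the polynomials $t_jf_j^I$ and $g_j^I$.

Fix a type $I^0$. A generic system has the form $\Sigma^{I^0}$ for finitely many parameter values, and its twins in (b) are the systems $\Sigma^I$. Transposition interchanges $f_j$ and $g_j$, so it corresponds to complementing every $I_j^0$.

Let $H^I$ be the transfer function of the mode $\{1,\dots,\rho\}$ of $\Sigma^I$. Its Markov parameters are regular functions on the parameter space, which is irreducible. Since there are finitely many types, it suffices to prove the following: if $H^I=H^{I^0}$ for *all* parameter values, then $I$ is $I^0$ or its complement.

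Fix $j\ne k$. Choose $(A,B,C)$ as a minimal realization of $1/\chi$ with $\chi=s^{n-1}(s-\lambda)$, and let $\langle\cdot\rangle$ denote the remainder modulo $\chi$. Put

$$a^I=f_j^Ig_k^I,\qquad b^I=f_k^Ig_j^I .$$

Expand $H^I$ in powers of $t_1,\dots,t_\rho$ by the Neumann series. By the congruence in (5) with $\psi=1$, the coefficient of $t_jt_k$ is

$$\frac{a^I\langle b^I\rangle+b^I\langle a^I\rangle}{\chi^3}. \tag{15}$$

The polynomials $a^I$ and $b^I$ are monic of degree $2n-2$, and $s^{n-1+i}\equiv\lambda^is^{n-1}\pmod\chi$. Hence the numerator of (15) is

$$\lambda^{n-1}s^{n-1}(a^I+b^I)+\text{terms of lower degree in }\lambda .$$

So $H^I=H^{I^0}$ forces $a^I+b^I=a^{I^0}+b^{I^0}$. The product $a^Ib^I$ does not depend on the type. It follows that $\{a^I,b^I\}=\{a^{I^0},b^{I^0}\}$.

Take all points $z_{j,i}$ and $z_{k,i}$ distinct. If $a^I=a^{I^0}$, then $I_j=I^0_j$ and $I_k=I_k^0$. If $a^I=b^{I^0}$, then $I_j$ and $I_k$ are the complements of $I_j^0$ and $I_k^0$. This holds for every pair $j\neq k$, so either all sets are unchanged or all are complemented. ∎

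## 6 Examples

**Example 6.1.** We consider a thin-door version of the two-room model in [11, Example 1.1]. Divide the rooms into $n\ge3$ cells, with the door between cells $j$ and $j+1$ and the heater in cell 1. With the unit vectors $e_1,\dots,e_n$, let

$$A_i=\operatorname{diag}(A_L,A_R)-k_i\,dd^T,\qquad d=e_j-e_{j+1},\qquad B=e_1 .$$

The matrices $A_L$ and $A_R$, of orders $j$ and $n-j$, describe the uncoupled rooms. They are symmetric and tridiagonal with positive off-diagonal entries. The conductances $k_1\ne k_2$ are positive, so $\beta=1$. The modes are minimal whenever $x_n$ is measured.

First let $y=x_n$. Counting relative degrees gives $\deg f=j$ and $\deg g=n-j$. If $A_Lv=\lambda v$ with $v\neq0$, then $x=(v,0)$ satisfies $Cx=0$ and $(\lambda I-A_1)x\in\operatorname{im}d$, so $f(\lambda)=0$. Thus the zeros of $f$ are the $j$ distinct real eigenvalues of $A_L$. Likewise, the zeros of $g$ are the eigenvalues of $A_R$. If the rooms have no common eigenvalue, Proposition 2.5 gives exactly $2^n-2$ real twins.

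Now add a thermometer next to the door, so that $y=(x_j,x_n)$. Suppose that $Cx=0$ and $(\lambda I-A_1)x=\omega d$. Rows $n,\dots,j+2$ give $x_n=\dots=x_{j+1}=0$. Row $j+1$ then gives $\omega=0$, and hence $x=0$ by observability. Since also $Cd\ne0$, the pencil $P$ has full column rank at every point, including infinity. So all its blocks are tall. The pencil $Q$ is square and, since $g\ne0$, regular. The system is therefore separated for every $n\ge3$ and all such coefficients, and the second thermometer removes the ambiguity. ○

**Example 6.2.** Let $(m,p,\beta)=(1,6,4)$ and $n\ge7$. Condition (13) reads $2\nu<n-4<3\nu$. So a generic system is determined by its modes precisely for $n\in\{7,8,10\}$.

For $n=9$, problem (2) has $(n-m)(n-p)=24$ free parameters, and the rank constraint has codimension $(n-\beta)^2=25$. A parameter count therefore suggests uniqueness, but there are infinitely many twins. ○

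## 7 Summary

For LSS in which only the state matrix switches, a bound on the switching rank can supply the information that the modes lack. The approach has the following strengths.

- The generic two-mode problem is settled for all $m,p,\beta<n$.
- Whenever generic uniqueness holds, it is certified by the Kronecker structure of two pencils of the envelope system.
- The same certificate yields a reconstruction by linear algebra and, for systems stable under arbitrary switching, a local error bound without a dwell time.

It has the following limitations.

- The modes must be minimal, and competing models may not have larger order (Remark 2.4). In particular, the results do not justify reducing the modes independently.
- The constants in Theorem 3.5 depend on the system, and we have not estimated them.
- Theorem 5.1 leaves open whether some other choice of $\rho+1$ modes could suffice.

A natural next step is to find the number of modes needed when many modes share the same switching ports and the feedback matrices are arbitrary.
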